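# Telling the Good from the Ugly: The Exact Price of Adaptation in Spectral Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of nonparametric instrumental variable regression depends on the decay of the singular values of the conditional expectation operator, on the regularity of its singular functions, and on their alignment with the structural function. None of these is known in practice. We determine exactly which convergence exponents one estimator can attain simultaneously over any collection of such regimes, for known marginals and any polynomial amount of unlabeled data. Not knowing the regime can cost a power of the sample size. With equal labeled and unlabeled sample sizes, an optimal $L_2$ rate $n^{-\alpha}$ is retained when $\alpha\ge1/6$. Otherwise it becomes $n^{-8\alpha^2/(1+2\alpha)}$ in the worst case, and this exponent is sharp. The obstruction is a treatment feature that is too rough to be detected, yet strong enough to make a well-aligned problem look misaligned. The matching estimator validates spectral two-stage least squares fits through a dual criterion. We also find the sharp threshold at which misalignment can be diagnosed from data.

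## 1 Introduction

In the nonparametric instrumental variable (NPIV) model, an outcome $Y$, a treatment $X$ and an instrument $Z$ satisfy

$$Y=h_0(X)+U,\qquad \mathbb E[U\mid Z]=0 .$$

The structural function $h_0$ solves $\mathcal Th_0=r_0$, where $\mathcal Th=\mathbb E[h(X)\mid Z]$ and $r_0=\mathbb E[Y\mid Z]$. Spectral methods [17] learn the leading singular functions of $\mathcal T$ and use them as features in two-stage least squares (2SLS).

Meunier, Moulin, Wornbard, Kostic and Gretton [15] sort NPIV problems into three regimes. A problem is *good* or *bad* when $h_0$ is aligned with the leading singular functions, according to whether the singular values decay slowly or quickly. It is *ugly* when alignment fails. The right number of features depends on the regime, and they propose a procedure for diagnosing it from data.

An example shows the difficulty. Suppose a subsidy barely changes the total dose of a drug, but measurably changes the outcome. Perhaps the total dose has a very large effect. Then $h_0$ lives in a weak direction and the problem is ugly. Or perhaps the subsidy has a stronger influence on some intricate dosing pattern that we have not found, and this pattern has a small effect. Then the problem is good. The two explanations call for very different estimates. ***Can the data decide between them, and what do we lose when they cannot?***

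We answer both questions at the level of exponents. Three facts emerge.

1. Adaptation is free if either the alignment or the regularity of the treatment features is known.
2. If both are unknown, adaptation is still free when these two properties together guarantee $\dim(X)/4$ derivatives of $h_0$.
3. Below this threshold, two classes can each be estimable at some rate while their union is estimable only at a polynomially slower rate.

The third phenomenon does not occur in ordinary regression with $L_2$ loss, where a hold-out sample chooses between two estimators at negligible cost.

**Overview of contributions.**

- We give a necessary and sufficient condition for a family of exponents to be attained by a single estimator (Theorem 1). It yields an explicit, sharp formula for the price of not knowing the regime (Corollary 1).
- We construct a validation rule that controls the error in $L_2(X)$ itself (Theorem 2). Combined with spectral 2SLS, it attains every attainable family.
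- We find the exact range of singular values at which misalignment can be diagnosed (Theorem 3). It can be polynomially narrower than when $\mathcal T$ is known.

**Related work.** Minimax rates for a known regime go back to [7, 6], and to [8] for noisy operators. The adaptation results for $h_0$ that we know of are positive. Those of [14, 11, 9, 5] lose at most logarithmic factors, under conditions that tie $\mathcal T$ to a basis chosen in advance. Feature learning is meant for problems where such conditions are in doubt. Model selection for general function classes is studied in [13], and outcome-aware spectral features in [16].

The closest work is that of Tan and Syrgkanis [18]. They adapt to the source exponent with general function classes, given realizability and valid bounds on the statistical errors. In our setting, the analogue of having such bounds is knowing the regularity of the features. Theorem 1 shows that this knowledge cannot in general be dropped, and gives the exact cost of dropping it.

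We borrow several ideas. Pairwise obstructions to adaptation, with possibly polynomial cost, are known for linear functionals in white noise [3]. Undetectable fine-scale changes to the law of $(X,Z)$ underlie the non-testability of completeness [4]. The number $1/4$ comes from the elbow for quadratic functionals [2]. Our lower bound uses Ingster's mixture method [10]. Our upper bound uses Lepski's method [12] and the dual of the least-norm problem, which was used for NPIV in [1].

**Structure of the paper.** Section 2 defines the model classes. Section 3 states the main theorem, Section 4 describes the estimator, and Section 5 treats diagnosis. Section 6 records limitations. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Background

**Function spaces.** Both $X$ and $Z$ are uniform on $[0,1]^D$. We write $\|\cdot\|$ for the $L_2$, Euclidean and operator norms, and $(g\otimes f)h=\langle f,h\rangle g$. Let $(e_k)_{k\ge1}$ be the real trigonometric basis ordered by frequency, so that $e_1=1$ and $|e_k|\le\sqrt2$. Let $\Pi_N$ project onto its first $N$ elements. With $f_k=\langle f,e_k\rangle$, put

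$$\|f\|_{[s]}^2=\sum_k k^{2s}f_k^2 .$$

This is equivalent to the periodic Sobolev norm of order $sD$.

**Assumption 1.** For a fixed $L\ge2$, the density $\rho$ of $(X,Z)$ is at most $L$, and $\mathbb E[Y^2\mid Z]\le L$. The operator $\mathcal T$ is injective, and $r_0=\mathcal Th_0$ for some $h_0\in L_2(X)$.

Then $\mathcal T$ is Hilbert–Schmidt, with singular value decomposition $\mathcal T=\sum_i\sigma_i\,u_i\otimes v_i$ and $\sigma_1=1$.

**Data.** We observe $n$ labeled triples $(X,Z,Y)$ and $m=\lceil n^\mu\rceil$ unlabeled pairs $(X,Z)$, all independent, where $\mu\ge1$. By sample splitting, the case with no unlabeled data has the same exponents as $\mu=1$. We write *w.h.p.* for "with probability tending to one, uniformly over the class under discussion". Constants $C$ do not depend on $n$ or on the law within that class.

### 2.2 Regimes

**Definition 1.** For $\theta=(p,a,r)$ with $0<a\le p$ and $r>0$, the class $\mathcal M(\theta)$ consists of the laws satisfying Assumption 1 such that, for all $h$ and $g$,

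$$\|\mathcal Th\|_{[p]}\le L\|h\|,\qquad \|\mathcal T^*g\|_{[a]}\le L\|g\|,\qquad \sum_i\sigma_i^{-2r}\langle h_0,v_i\rangle^2\le L^2 .$$

The first condition controls the instrument features and the decay of the singular values. The second controls how hard the treatment features are to learn. They hold, for some $L$, if $\rho$ is periodic with $pD$ square-integrable derivatives in $z$ and $aD$ in $x$. The third is the source condition used in [15]: large $r$ means good alignment, and $r\to0$ is the ugly limit. Decreasing any coordinate of $\theta$ enlarges the class.

To each $\theta$ we attach $\bar r=\min\{r,1\}$, $s=a\bar r$, $\nu=\min\{1/p,2\}$, and two exponents:

$$\kappa^\star(\theta)=\min\Big\{\frac{r}{2r+2+\nu},\ \frac{\mu s}{2a+1}\Big\},\qquad \tau(\theta)=\frac{2(a+s)}{4a+1}.$$

We also set $N_\theta=\lceil m^{2/(4a+1)}\rceil$ and $w^\theta_k=k^{-2s}\mathbf 1\{k\le N_\theta\}$.

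**Proposition 1.** *On $\mathcal M(\theta)$:*

*i) at most $C\sigma^{-\nu}$ singular values are $\ge\sigma$;*

*ii) $\|h_0\|_{[s]}\le L^2$ and $\|\mathcal T(I-\Pi_{N_\theta})h_0\|\le L^3m^{-\tau(\theta)}$;*

*iii) $(\|w^\theta\|_{\ell_2}/m)^{1/2}\le C(m^{-1/2}+m^{-\tau(\theta)})\log m$.*

In particular, $h_0$ has $sD$ derivatives.

## 3 Adapting to an unknown regime

Let $\Theta$ be any set of parameters, finite or not.

**Definition 2.** A function $\kappa:\Theta\to(0,\infty)$ is *attainable* if there is one sequence of estimators $\hat h$ such that, for every $\theta\in\Theta$ and every $\alpha<\kappa(\theta)$,

$$\sup_{P\in\mathcal M(\theta)}P\big(\|\hat h-h_0\|>n^{-\alpha}\big)\to0 .$$

**Theorem 1 (Attainable exponents).** *The function $\kappa$ is attainable if and only if, for all $\theta$ and $\theta'=(p',a',r')$ in $\Theta$,*

$$\kappa(\theta)\le\kappa^\star(\theta),\tag{A}$$

$$\min\{\kappa(\theta),\kappa(\theta')\}\le\mu\,\tau(\theta)\,\frac{r'}{1+r'} .\tag{B}$$

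For a single class, (A) implies (B), so $\kappa^\star$ is the minimax exponent when the regime is known. Its first term is the rate obtained in [15] with exact spectral features. Its second term is the cost of learning them. The substance of the theorem is condition (B), and the fact that there is no further obstruction.

Condition (B) has a simple reading. In $\mathcal M(\theta)$, a feature that cannot be detected from $m$ pairs can contribute $m^{-\tau(\theta)}$ to $r_0$. In $\mathcal M(\theta')$, a contribution of that size can instead come from a weakly instrumented component of $h_0$ with norm $m^{-\tau(\theta)r'/(1+r')}$. An estimator must be wrong under one of the two explanations.

**An example.** Take $m=n$ and $D=10$. The class $\theta=(1,\frac1{10},1)$ is well aligned and has treatment features with one derivative. The class $\theta'=(1,1,\frac3{10})$ is poorly aligned and has much smoother features. Each has minimax exponent $1/12$. Their union has minimax exponent $\frac27\cdot\frac3{13}=\frac6{91}<\frac1{15}$.

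**Corollary 1 (The price of not knowing the regime).** *Let*

$$\phi(\alpha)=\min\Big\{\alpha,\ \frac{8\mu\alpha^2}{\mu+2\alpha}\Big\}.$$

*One estimator attains $\phi(\kappa^\star(\theta))$ over the whole parameter space. For every $\alpha\in(0,\frac12)$, no estimator attains a common exponent larger than $\phi(\alpha)$ on all classes with $\kappa^\star(\theta)=\alpha$.*

Since $\phi(\alpha)/\alpha\to0$ as $\alpha\to0$, no estimator attains even a fixed fraction of the optimal exponent everywhere. This holds for every $\mu$.

**Corollary 2 (When adaptation is free).** *The function $\kappa^\star$ is attainable on $\Theta$ in each of the following cases:*

*i) all members have the same $a$, or all have the same $r$;*

*ii) all members satisfy $\mu\tau(\theta)\ge\frac12$.*

*Conversely, if $\mu\tau(\theta)<\frac12$, there is a $\theta'$ such that $\kappa^\star$ is not attainable on $\{\theta,\theta'\}$.*

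For $m=n$, the condition in ii) is $s\ge1/4$. For rougher classes it asks for $m\ge n^{1/(2\tau)}$ unlabeled pairs.

**Two-sided decay.** Suppose all members of $\Theta$ share a value $p>1/2$. Then Theorem 1 remains true if Definition 1 also requires $\sigma_i\ge c\,i^{-p}$ for a small constant $c$, as in [15]. Knowing the rate of spectral decay therefore does not remove the obstruction.

## 4 Validating spectral 2SLS

### 4.1 Primal and dual estimates

Fix $a$, and put $N=\lceil m^{1/(2a+1)}\rceil$ and $\varepsilon=m^{-a/(2a+1)}\log m$. Let $\hat{\mathbb E}$ and $\hat{\mathbb E}'$ average over two halves of the unlabeled data, and $\hat{\mathbb E}_n$ over the labeled data. Define

$$\hat{\mathcal T}=\sum_{k,l\le N}\hat{\mathbb E}[e_k(Z)e_l(X)]\,e_k\otimes e_l .$$

Given a threshold $\sigma$, keep the $d$ singular triples $(\hat\sigma_i,\hat u_i,\hat v_i)$ of $\hat{\mathcal T}$ with $\hat\sigma_i\ge\sigma$. They minimize the spectral contrastive loss of [17] over features in the range of $\Pi_N$, when its product-measure term is computed exactly. Set

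$$\hat\beta=\hat{\mathbb E}'[\hat u(Z)\hat v(X)^\top]^{\dagger}\,\hat{\mathbb E}_n[\hat u(Z)Y],\qquad \hat h=\sum_{i\le d}\hat\beta_i\hat v_i,\qquad \hat g=\sum_{i\le d}\frac{\hat\beta_i}{\hat\sigma_i}\hat u_i .$$

Here $\hat h$ is the spectral 2SLS estimate. The *dual estimate* $\hat g$ is a function of the instrument for which $\mathcal T^*\hat g$ should be close to $h_0$.

**Proposition 2.** *Let $\sigma\in[4\varepsilon,1]$, possibly depending on $\hat{\mathcal T}$, and put*

$$\mathcal E=\sigma^r+\varepsilon\sigma^{\bar r-1}\log n+\sigma^{-1}\sqrt{d\log n/n}.$$

*On $\mathcal M(p,a,r)$, w.h.p.,*

$$d\le C\sigma^{-\nu},\qquad \|\hat h-h_0\|+\|\mathcal T^*\hat g-h_0\|\le C\mathcal E,\qquad \|\hat g\|\le C(\sigma^{\bar r-1}+\mathcal E/\sigma).$$

### 4.2 Choosing among estimates

The loss $\|h-h_0\|^2$ has no empirical counterpart. For a dual estimate, however,

$$\|\mathcal T^*g-h_0\|^2-\|h_0\|^2=\|\mathcal T^*g\|^2-2\,\mathbb E[Yg(Z)].$$

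This rests on the same adjoint identity as the diagnostic of [15]. The quadratic term cannot be estimated accurately enough when the features are rough. We therefore damp its high frequencies, by an amount that depends on $g$.

Fix finitely supported weights $w_k\ge0$, and write $\|f\|_w^2=\sum_kf_k^2/w_k$, with $0/0=0$. Fix a penalty $\lambda$ and a resolution

$$\delta\ge n^{-1/2}+(\|w\|_{\ell_2}/m)^{1/2}.\tag{1}$$

For a function $g$, put $t_g=\delta(1+\|g\|)$. Let $\Omega_g$ be the diagonal operator with entries $\omega_k=w_k/(w_k+t_g)$. Split the unlabeled data into three parts, with averages $\hat{\mathbb E},\hat{\mathbb E}',\hat{\mathbb E}''$. Given fixed candidates $g_1,\dots,g_J$ and $h_1,\dots,h_J$, proceed in two steps.

**Step 1.** Choose the candidate $\tilde g$ that minimizes $\hat R(g)+\lambda t_g$, where

$$\hat R(g)=\sum_k\omega_k\,\hat{\mathbb E}[g(Z)e_k(X)]\,\hat{\mathbb E}'[g(Z)e_k(X)]-2\,\hat{\mathbb E}_n[Yg(Z)].$$

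**Step 2.** Choose the candidate $\tilde h$ that minimizes $\|h\|^2-2\,\hat{\mathbb E}''[\tilde g(Z)(\Omega_{\tilde g}h)(X)]$.

Step 2 is a damped form of ordinary hold-out validation, with $\tilde g(Z)$ as the response.

**Theorem 2 (Dual validation).** *Let Assumption 1 hold, with $\|h_j\|\le B$ and $t_{g_j}\le1$ for all $j$. Let $\bar h$ satisfy $\|\bar h\|\le B$, $\|\bar h\|_w\le B$ and $\|\mathcal T\bar h-r_0\|\le B\delta$. There is $C=C(L,B)$ such that, for $\lambda\ge C$, with probability at least $1-CJ/\lambda$,*

$$\|\tilde h-\bar h\|\le\min_j\|h_j-\bar h\|+C\min_j\Big(\|\mathcal T^*g_j-\bar h\|+\sqrt{\lambda t_{g_j}}\Big).$$

The candidates may come from any method trained on independent data. We will take $\bar h=\Pi_{N_\theta}h_0$. Proposition 1 then permits $\delta$ of order $n^{-1/2}+m^{-\tau}$, up to a logarithm, which is exactly what (B) requires.

## 5 Diagnosing alignment from data

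If $(\sigma,u,v)$ is a singular triple of $\mathcal T$, then $\langle h_0,v\rangle=\mathbb E[Yu(Z)]/\sigma$. The diagnostic of [15] evaluates this formula at learned triples. We study the favorable case in which the suspect triple is handed to us.

Given unit vectors $u,v$, let the ugly class $\mathcal U(\sigma)$ consist of the laws satisfying Assumption 1 and

$$\mathcal Tv=\sigma u,\qquad \mathcal T^*u=\sigma v,\qquad|\langle h_0,v\rangle|\ge\tfrac14 .$$

**Theorem 3 (Threshold for diagnosis).** *Let $\sigma=n^{-\gamma}$ with $\gamma>0$, and put $\gamma^\star=\min\{\frac12,\mu\tau(\theta)\}$.*

*i) If $\gamma<\gamma^\star$, then for any $u,v$ there is a test of $\mathcal M(\theta)$ against $\mathcal U(\sigma)$ whose two maximal error probabilities tend to zero.*

*ii) If $\gamma>\gamma^\star$ and $u=v=e_2$, the two maximal error probabilities of every test sum to at least $1-o(1)$.*

Consider the window $\mu\tau<\gamma<\frac12$. There, $\hat{\mathbb E}_n[Yu(Z)]/\sigma$ estimates the alignment coefficient consistently on $\mathcal U(\sigma)$. Yet any rule that reliably reports misalignment on $\mathcal U(\sigma)$ also reports it on some well-aligned laws. For $m=n$ and $a<1/4$, this window is nonempty however large $r$ is. This is compatible with the error bound for the diagnostic in [15], which depends on the unobserved error of the learned operator.

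## 6 Limitations

The marginals are known. This strengthens the lower bounds, but the upper bounds use it. We do not exploit treatment features that are smoother than the instrument features ($a>p$). Rates are determined up to factors $n^{o(1)}$. Finally, the optimal estimator learns features within a linear dictionary, and we do not analyze neural network training.

## Appendix A: Proofs

We repeatedly use the bound $\mathbb E[g(Z)^2f(X)^2]\le L\|g\|^2\|f\|^2$, which follows from $\rho\le L$. Splitting a sample into a fixed number of parts affects only constants.

### A.1 Proofs of Section 2

**Proof of Proposition 1.** i) We have $\sigma_i\le\|(I-\Pi_{i-1})\mathcal T\|\le Li^{-p}$ and $\sum_i\sigma_i^2=\int\rho^2\le L$.

ii) Define $\Lambda e_k=k^{-1}e_k$. The second condition of Definition 1 gives $\mathcal T^*\mathcal T\preceq L^2\Lambda^{2a}$. Since $x\mapsto x^{\bar r}$ is operator monotone, $(\mathcal T^*\mathcal T)^{\bar r}\preceq L^{2\bar r}\Lambda^{2s}$. Hence $\|\Lambda^{-s}(\mathcal T^*\mathcal T)^{\bar r/2}\|\le L$.

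The source condition and $\|\mathcal T\|=1$ now give $\|h_0\|_{[s]}\le L^2$. Consequently,

$$\|\mathcal T(I-\Pi_N)\|\le LN^{-a},\qquad\|(I-\Pi_N)h_0\|\le L^2N^{-s}.\tag{2}$$

Multiply these bounds at $N=N_\theta$.

iii) Use $\sum_{k\le N}k^{-4s}\le\max\{1,N^{1-4s}\}(1+\log N)$ and $N_\theta^{1/4-s}m^{-1/2}\asymp m^{-\tau}$. ∎

### A.2 Proofs of Section 4

**Proof of Proposition 2.** *Operator error.* Define $\hat{\mathcal T}'$ like $\hat{\mathcal T}$, from the second half of the data. Both have mean $\Pi_N\mathcal T\Pi_N$, which is within $2LN^{-a}$ of $\mathcal T$.

Their summands $M$ have $\|M\|$, $\|\mathbb EMM^\top\|$ and $\|\mathbb EM^\top M\|$ all at most $2N$. The matrix Bernstein inequality [19] therefore bounds the deviation from the mean by $C(\sqrt{N\log m/m}+N\log m/m)$, with probability at least $1-1/m$. So, w.h.p.,

$$\|\hat{\mathcal T}-\mathcal T\|\le\varepsilon,\qquad\|\hat{\mathcal T}'-\mathcal T\|\le\varepsilon .$$

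On this event, Weyl's inequality and Proposition 1 give $d\le C\sigma^{-\nu}$. Write the retained part of $\hat{\mathcal T}$ as $U\Sigma V^*$, and put $E=I-VV^*$ and $F=I-UU^*$.

*Approximation error.* We use Wedin's argument on dyadic bands. For $z\ge2\sigma$, let $R_z$ and $R'_z$ project onto the spans of the $v_i$ and of the $u_i$ with $\sigma_i\ge z$. Since $E\hat{\mathcal T}^*=E\hat{\mathcal T}^*F$ has norm at most $\sigma$,

$$z\|ER_z\|\le\|E\mathcal T^*R'_z\|\le\varepsilon+\sigma\|FR'_z\| .$$

Symmetrically, $z\|FR'_z\|\le\varepsilon+\sigma\|ER_z\|$. Thus $\|ER_z\|\le2\varepsilon/z$.

Split $h_0$ over the singular values in $[0,2\sigma)$ and in $[z,2z)$, where $z=2^j\sigma\le1$ and $j\ge1$. This gives

$$\|Eh_0\|\le L(2\sigma)^r+\sum_z\frac{2\varepsilon}{z}L(2z)^r\le C\mathcal E .$$

*Estimation error.* The matrix $G=U^*\hat{\mathcal T}'V$ is within $2\varepsilon$ of $\Sigma$, so $\|G^{-1}\|\le2/\sigma$. Using $U^*\hat{\mathcal T}E=0$,

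$$G(\hat\beta-V^*h_0)=\big(\hat{\mathbb E}_n[\hat uY]-U^*r_0\big)+U^*(\mathcal T-\hat{\mathcal T}')VV^*h_0+U^*(\mathcal T-\hat{\mathcal T})Eh_0 .$$

Given $\hat{\mathcal T}$, the first two terms are centered averages with mean squared norm at most $Cd/n$. The third has norm at most $\varepsilon\|Eh_0\|$. Markov's inequality gives $\|\hat\beta-V^*h_0\|\le C\mathcal E$ w.h.p., and hence $\|\hat h-h_0\|\le C\mathcal E$.

*Dual estimate.* Let $g_0=\sum_{\sigma_i\ge\sigma}\sigma_i^{-1}\langle h_0,v_i\rangle u_i$. Then $\|g_0\|\le L\sigma^{\bar r-1}$ and

$$\|h_0-\hat{\mathcal T}^*g_0\|\le L\sigma^r+\varepsilon\|g_0\|\le C\mathcal E .$$

Since $\Sigma^{-1}V^*\hat{\mathcal T}^*=U^*$,

$$\|\hat g\|=\|\Sigma^{-1}\hat\beta\|\le\|g_0\|+\|\hat\beta-V^*\hat{\mathcal T}^*g_0\|/\sigma\le C(\sigma^{\bar r-1}+\mathcal E/\sigma).$$

Finally $\hat{\mathcal T}^*\hat g=\hat h$, so $\|\mathcal T^*\hat g-\hat h\|\le\varepsilon\|\hat g\|\le C\mathcal E$. ∎

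The next proof uses an elementary variance bound. Let $\hat b,\hat b'$ be independent vectors with mean $b$ and covariance $\Gamma$, and let $\Omega=\mathrm{diag}(\omega_k)$ with $0\le\omega_k\le1$. With $S=b^\top\Omega b$,

$$\operatorname{Var}(\hat b^\top\Omega\hat b')=2b^\top\Omega\Gamma\Omega b+\operatorname{tr}(\Omega\Gamma\Omega\Gamma)\le2\|\Gamma\|S+\|\Gamma\|^2\sum_k\omega_k^2.\tag{3}$$

**Proof of Theorem 2.** Fix a candidate $g$. Write $t=t_g$, $b=\mathcal T^*g$, $f=\Omega_gb$ and $S=\langle b,f\rangle$. Define

$$\Delta_g=\sum_{k:\,w_k>0}(f_k-\bar h_k)^2/\omega_k .$$

Both $f$ and $\bar h$ vanish off the support of $w$, and $1/\omega_k=1+t/w_k$. Expanding the square gives

$$\Delta_g=S-2\langle b,\bar h\rangle+\|\bar h\|^2+t\|\bar h\|_w^2 .\tag{4}$$

Since $\omega_k\le1$, it follows that

$$\|f-\bar h\|^2\le\Delta_g\le\|\mathcal T^*g-\bar h\|^2+B^2t.\tag{5}$$

The triangle inequality in the norm with weights $1/\omega_k$ also gives $\sqrt S\le\sqrt{\Delta_g}+\sqrt2B$.

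Next, $|\mathbb E[Yg(Z)]-\langle b,\bar h\rangle|=|\langle g,r_0-\mathcal T\bar h\rangle|\le Bt$. By (4), $\mathbb E\hat R(g)+\|\bar h\|^2$ is within $Ct$ of $\Delta_g$.

Apply (3) with $\|\Gamma\|\le C\|g\|^2/m$ and $\sum_k\omega_k^2\le\|w\|_{\ell_2}^2/t^2$. Together with (1) and $m\ge n$, this gives

$$\operatorname{Var}\hat R(g)\le C\Big(\frac{\|g\|^2S}{m}+\frac{\|g\|^4\|w\|_{\ell_2}^2}{m^2t^2}+\frac{\|g\|^2}{n}\Big)\le Ct^2(1+\Delta_g).$$

Let $x\ge1$. By Chebyshev's inequality, with probability at least $1-J/x^2$, every candidate satisfies

$$\big|\hat R(g)+\|\bar h\|^2-\Delta_g\big|\le Cxt(1+\sqrt{\Delta_g})\le\tfrac12\Delta_g+C_1x^2t .$$

Choose $x$ with $C_1x^2=\lambda/2$. Then $\hat R(g)+\|\bar h\|^2+\lambda t_g$ lies between $\frac12$ and $\frac32$ times $\Delta_g+\lambda t_g$. Therefore

$$\Delta_{\tilde g}+\lambda t_{\tilde g}\le3\min_j(\Delta_{g_j}+\lambda t_{g_j}).\tag{6}$$

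Now condition on $\tilde g$, and let $\tilde f=\Omega_{\tilde g}\mathcal T^*\tilde g$. The criterion of Step 2 has mean $\|h-\tilde f\|^2-\|\tilde f\|^2$ and variance at most $Ct_{\tilde g}^2$. With probability at least $1-CJ/\lambda^2$, all $J$ deviations are at most $\lambda t_{\tilde g}$. Then, for every $j$,

$$\|\tilde h-\bar h\|\le\|h_j-\bar h\|+2\|\tilde f-\bar h\|+\sqrt{2\lambda t_{\tilde g}} .$$

Inequalities (5) and (6) complete the proof. ∎

### A.3 Proof of Theorem 1: sufficiency

**Lemma 1.** *Let $\Theta_0$ be finite and $\alpha>0$. Suppose that $\alpha<\kappa^\star(\theta)$ and $\alpha<\mu\tau(\theta)r'/(1+r')$ for all $\theta,\theta'\in\Theta_0$. Then some estimator has error at most $n^{-\alpha}\log n$ w.h.p. on $\bigcup_{\theta\in\Theta_0}\mathcal M(\theta)$.*

*Proof.* Put $\eta=n^{-\alpha}$. For a member $\theta$, consider the threshold $\sigma=\eta^{1/r}$, which satisfies $\sigma\ge\eta^{1/\bar r}$ and $\sigma^{\bar r-1}=\eta^{1-1/\bar r}$. The inequality $\alpha<\kappa^\star(\theta)$ implies

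$$\varepsilon\log n=o(\eta^{1/\bar r}),\qquad\sigma^{-1-\nu/2}\sqrt{\log n/n}=o(\eta).\tag{7}$$

Proposition 2 therefore gives estimates that satisfy, w.h.p. on $\mathcal M(\theta)$,

$$\|\hat h_\theta-h_0\|+\|\mathcal T^*\hat g_\theta-h_0\|\le C\eta,\qquad1+\|\hat g_\theta\|\le C\eta^{1-1/\bar r}.\tag{8}$$

Let $r_{\min}$ be the smallest $r$ in $\Theta_0$.

*Case $r_{\min}\le1$.* Compute all pairs $(\hat h_\theta,\hat g_\theta)$ on half of the data. Apply Theorem 2 on the other half, with

$$w=\sum_{\theta\in\Theta_0}w^\theta,\qquad\delta=\eta^{1+1/r_{\min}},\qquad\lambda=\log n .$$

Beforehand, project each $\hat h_\theta$ onto the ball of radius $L$, and replace any dual candidate with $t_g>1$ by zero.

The hypotheses give $\alpha(1+1/r_{\min})<\min\{\frac12,\mu\tau(\theta)\}$ for every $\theta\in\Theta_0$. So $\delta$ is polynomially larger than $n^{-1/2}$ and than every $m^{-\tau(\theta)}$. By Proposition 1, condition (1) holds for large $n$.

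Suppose the law lies in $\mathcal M(\theta)$, and take $\bar h=\Pi_{N_\theta}h_0$. By Proposition 1, it satisfies the hypotheses of Theorem 2 with $B=L^3$. By (2), $\|\bar h-h_0\|\le L^2m^{-2s/(4a+1)}=o(\eta)$. By (8), $t_{\hat g_\theta}\le C\eta^2$. The selected estimate therefore has error at most $C\eta\sqrt{\log n}$ w.h.p.

*Case $r_{\min}>1$.* Build $\hat{\mathcal T}$ with the smallest $a$ in $\Theta_0$. Proposition 2 applies to every member with this $a$, and $\varepsilon\log n=o(\eta)$.

Among the thresholds $\eta^{1/r}$, $\theta\in\Theta_0$, choose the smallest one for which $\sigma^{-1}\sqrt{d\log n/n}\le\eta$, or any one if none qualifies. This choice depends only on $\hat{\mathcal T}$. By (7), the threshold of the true class qualifies w.h.p. The chosen threshold then has $\sigma^r\le\eta$, so $\mathcal E\le3\eta$. ∎

**Finite $\Theta$ with strict inequalities.** Suppose (A) and (B) are strict, and let $\alpha_1<\dots<\alpha_J$ be the values of $\kappa$. Lemma 1 applies to $\{\theta:\kappa(\theta)\ge\alpha_j\}$ with $\alpha=\alpha_j$, and yields an estimator $\hat h_j$. Following Lepski, choose the largest $j$ such that

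$$\|\hat h_j-\hat h_i\|\le2n^{-\alpha_i}\log n\quad\text{for all }i\le j .$$

If the law lies in $\mathcal M(\theta)$ with $\kappa(\theta)=\alpha_j$, then w.h.p. $\hat h_1,\dots,\hat h_j$ all meet their guarantees. The index $j$ then qualifies, and the chosen estimator has error at most $3n^{-\alpha_j}\log n$.

**General $\Theta$.** For $j\ge2$, consider the members whose coordinates lie in $[1/j,j]$. Round their coordinates down to a common finite grid. Take the grid so fine that $\kappa^\star$, $\tau$ and $r/(1+r)$ each keep at least a fraction $1-1/j$ of their values. Rounding down enlarges the classes.

To each rounded parameter, assign the largest multiple of $1/j$ strictly below $(1-1/j)^2\kappa(\theta)$. Drop nonpositive values, and keep the largest value when several members round to the same point.

This finite family satisfies (A) and (B) strictly. Its estimator meets all of its guarantees with probability at least $1-1/j$ once $n\ge n_j$, where we take $n_j$ increasing. Using that estimator for $n_j\le n<n_{j+1}$ attains $\kappa$. ∎

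### A.4 Proof of Theorem 1: necessity

As in the sampler of [15], every law below has $Y=\mathcal Th_0(Z)+V$, with $V$ standard normal and independent of $(X,Z)$. If $\frac12\le\rho\le\frac32$ and $\|h_0\|\le\frac12$, then $\mathbb E[Y^2\mid Z]\le2$.

**Random signs.** Let $\varphi_1,\dots,\varphi_N$ be functions on $[0,1]^{2D}$ that are bounded by $2$ and $CN$-Lipschitz. Hoeffding's inequality and a union bound over a grid of mesh $N^{-2}$ give the Salem–Zygmund bound

$$\Big\|\sum_k\xi_k\varphi_k\Big\|_\infty\le C\sqrt{N\log2N}$$

for a fraction at least $1-1/(2N)$ of the sign vectors $\xi$. We use this twice.

First, fix $q\ge p$ with $q>1/2$. Apply the bound to $(N/k)^qe_k(x)e_k(z)$ on each dyadic block $N<k\le2N$. For small $c_0$, we obtain numbers $\ell_k=\pm c_0k^{-q}$ such that the sup norms of the dyadic blocks of $\sum_{k\ge2}\ell_ke_k(x)e_k(z)$ add up to at most $1/8$. Thus $\mathcal T_{\rm bg}=\mathrm{diag}(1,\ell_2,\ell_3,\dots)$ is the operator of a density with uniform marginals.

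Second, for a power of two $N\ge4$, put

$$f_\xi=N^{-1/2}\sum_{N<k\le2N}\xi_ke_k .$$

Let $\Xi$ be the set of sign vectors with $\|f_\xi\|_\infty\le C\sqrt{\log N}$. It has relative size at least $1-1/(2N)$. A Hamming ball of radius $N/4$ has relative size at most $e^{-N/8}$. Greedy selection therefore gives $\Xi_0\subset\Xi$ with $|\Xi_0|\ge e^{N/8}/2$ and $\|f_\xi-f_{\xi'}\|\ge1$ for distinct members.

**A hidden feature.** Let $c=c_1N^{-a}$, where $c_1$ is a small constant, and let $0<\sigma\le c/2$. Put $\beta=c$ if $r\le1$, and $\beta=c_1$ if $r>1$. In both cases,

$$\beta^{r-1}c\asymp N^{-s}.\tag{9}$$

Obtain $\mathcal T_\circ$ from $\mathcal T_{\rm bg}$ by setting its second entry to $\sigma$, its third entry to $\beta$, and its entries in $(N,2N]$ to zero. We restore injectivity below. For $\xi\in\Xi$, define

$$\mathcal T_\xi=\mathcal T_\circ+c\,(e_2+e_3)\otimes f_\xi .$$

For small $c_0,c_1$ and large $N$, the kernels $\rho_\circ$ and $\rho_\xi$ lie in $[\frac12,\frac32]$ and have uniform marginals. The entries of $\mathcal T_\circ$ are at most $k^{-q}$ in absolute value, and $c\|f_\xi\|_{[a]}\le2^ac_1$. So $\mathcal T_\xi$ satisfies the first two conditions of Definition 1 with constant $3/2$.

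The operator $\mathcal T_\xi\mathcal T_\xi^*$ preserves the span of $e_2,e_3$. There it has the matrix

$$\begin{pmatrix}\sigma^2+c^2&c^2\\c^2&\beta^2+c^2\end{pmatrix},$$

which does not depend on $\xi$. Its top eigenvalue $\bar\sigma^2$ is simple and lies in $[\beta^2+c^2,4\beta^2]$. Its positive unit eigenvector $\bar u=y_2e_2+y_3e_3$ satisfies $y_2/y_3=c^2/(\bar\sigma^2-\sigma^2-c^2)$. Hence $y_3\asymp1$ and $y_2\asymp c^2/\beta^2$.

For an amplitude $0<A\le\beta^r$, set

$$h_\xi=\frac A{\bar\sigma}\mathcal T_\xi^*\bar u=\frac A{\bar\sigma}\big(\sigma y_2e_2+\beta y_3e_3+c(y_2+y_3)f_\xi\big).\tag{10}$$

This is $A$ times a right singular function with singular value $\bar\sigma\ge\beta$. It satisfies the source condition with constant $1$, and $\|h_\xi\|\le\frac12$ for large $N$. Let $P_\xi$ be the resulting law. The regression function $\mathcal T_\xi h_\xi=A\bar\sigma\bar u$ does not depend on $\xi$.

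**Restoring injectivity.** Replace the zero entries of $\mathcal T_\circ$ by $\zeta\ell_k$, with $\zeta>0$. Every $\mathcal T_\xi$ becomes triangular with nonzero diagonal, hence injective. Define $h_\xi$ from the top singular function of the finite block with indices $2$, $3$ and $(N,2N]$.

The top singular value of this block is simple at $\zeta=0$. So, for fixed $n$, as $\zeta\to0$ the functions $h_\xi$ converge in $L_2$ and the data laws converge in total variation. The set $\Xi$ is finite, and the constants $1$ and $3/2$ above are below $L$. We can thus choose $\zeta=\zeta_n$ so that $P_\xi\in\mathcal M(\theta)$ and all changes are negligible. We compute at $\zeta=0$.

The untouched entries $\ell_k$ ensure that all these operators have $\sigma_i\asymp i^{-q}$, uniformly in $N$. With $q=p$, the arguments below therefore also prove the remark on two-sided decay.

**Necessity of (A).** We use Fano's inequality [20]. If $K$ laws have pairwise Kullback–Leibler divergences at most $\mathcal K$, any rule for identifying the true one has average error probability at least $1-(\mathcal K+\log2)/\log K$.

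For the first term of $\kappa^\star$, take $\mathcal T=\mathcal T_{\rm bg}$ and $h_0=c_2N^{-qr}f_\xi$, with $\xi\in\Xi_0$ and $c_2$ small. These laws lie in $\mathcal M(\theta)$, and their divergences are at most $CnN^{-2q(r+1)}$. Take $N$ of order $n^{1/(2q(r+1)+1)}$, with a large constant. This gives $\kappa(\theta)\le r/(2r+2+1/q)$. Choose $q=p$ if $p>1/2$, and let $q\downarrow1/2$ otherwise.

For the second term, take $P_\xi$, $\xi\in\Xi_0$, with $\sigma=c/2$ and $A=\beta^r$. By (9) and (10), the structural functions are separated by a constant times $N^{-s}$. The divergences are at most $CmN^{-2a}$. Taking $N$ of order $m^{1/(2a+1)}$, with a large constant, gives $\kappa(\theta)\le\mu s/(2a+1)$.

**Lemma 2 (A good law can imitate an ugly one).** *Let $\sigma,\eta\in(0,\frac14]$ and the power of two $N$ depend on $n$, with*

$$m^2N^{-4a-1}\to0,\qquad\sigma=o(N^{-a}),\qquad\sigma\eta=o(N^{-a-s}).$$

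*For large $n$, there are laws $P_\xi\in\mathcal M(\theta)$, $\xi\in\Xi$, and a law $Q$ satisfying Assumption 1, with the following properties.*

*i) Under $Q$, $(\sigma,e_2,e_2)$ is a singular triple and $\langle h_0,e_2\rangle=\eta$. If $\eta\le\sigma^{r'}$ for a fixed $r'>0$, then $Q\in\mathcal M(q,q,r')$.*

*ii) Under each $P_\xi$, $|\langle h_0,e_2\rangle|\le\eta/4$.*

*iii) The total variation distance between the data law under $Q$ and the average of the data laws under the $P_\xi$ tends to zero.*

*Proof.* Choose $A$ so that $A\bar\sigma y_2=\sigma\eta$. By (9), $A/\beta^r\asymp\sigma\eta N^{a+s}\to0$, so this amplitude is allowed. Let $Q$ have operator $\mathcal T_\circ$ and structural function

$$h_\circ=\eta e_2+(A\bar\sigma y_3/\beta)\,e_3 .$$

Then $\mathcal T_\circ h_\circ=A\bar\sigma\bar u$. The second coefficient is at most $2A=o(1)$, so $\|h_\circ\|\le\frac12$.

Suppose $\eta\le\sigma^{r'}$. To obtain the source condition in i), it is enough to check that $A=o(\beta^{r'})$. If $r>1$, this holds because $\beta$ is constant. If $r\le1$, then $A\asymp\sigma\eta/c\le\sigma^{1+r'}/c=o(c^{r'})$.

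By (10), $\langle h_\xi,e_2\rangle=\eta\sigma^2/\bar\sigma^2\le\eta/8$. This proves ii).

For iii), note that $Y$ has the same conditional law given $(X,Z)$ in all these models. Only the $M=n+m$ pairs $(X,Z)$ matter. For one pair,

$$\int\frac{\rho_\xi\rho_{\xi'}}{\rho_\circ}=1+\frac{c^2}{N}\xi^\top W\xi',\qquad W_{kl}=\int\frac{(e_2(z)+e_3(z))^2e_k(x)e_l(x)}{\rho_\circ(x,z)}\,dx\,dz .$$

Since $\rho_\circ\ge\frac12$, we have $\|W\|\le4$. The left side is nonnegative for $\xi,\xi'\in\Xi$, so its $M$th power is at most $\exp(Mc^2\xi^\top W\xi'/N)$.

Enlarge the average from $\Xi$ to all sign vectors, and use $\mathbb E_{\xi'}e^{\langle y,\xi'\rangle}\le e^{\|y\|^2/2}$. The $\chi^2$ divergence of the mixture from $Q$ then satisfies

$$1+\chi^2\le\Big(1-\frac1{2N}\Big)^{-2}\exp\Big(\frac{8M^2c^4}{N}\Big)\to1 .\qquad∎$$

**Necessity of (B).** Suppose $\kappa$ is attainable and

$$\mu\tau(\theta)\frac{r'}{1+r'}<\alpha<\min\{\kappa(\theta),\kappa(\theta')\}.$$

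Take $q\ge\max\{p,p'\}$, $\eta=n^{-\alpha}$ and $\sigma=\eta^{1/r'}$. The left inequality lets us choose $x>2\mu/(4a+1)$ with $(a+s)x<\alpha(1+1/r')$. Let $N\asymp n^x$. Then the first and third hypotheses of Lemma 2 hold.

By (A), $\alpha<\mu s/(2a+1)<sx$. Hence $\alpha/r'>ax$, which is the second hypothesis.

Now $Q\in\mathcal M(\theta')$ and $P_\xi\in\mathcal M(\theta)$. On both classes, the estimator has error $o(\eta)$ w.h.p. So the event $\{\langle\hat h,e_2\rangle>\eta/2\}$ has probability tending to one under $Q$, and tending to zero uniformly under the $P_\xi$. This contradicts Lemma 2 iii). ∎

### A.5 Proofs of the corollaries

We record three inequalities:

$$\frac r{1+r}\ge2\kappa^\star(\theta),\qquad\mu\tau(\theta)\frac r{1+r}\ge\kappa^\star(\theta),\qquad\tau(\theta)\ge\frac{4x}{1+2x}\quad\text{for }x=\frac s{2a+1}.\tag{11}$$

The first is immediate. The second follows from $\tau\bar r/(1+\bar r)=2s/(4a+1)$. The third is equivalent to $4(a-s)^2+2(a-s)\ge0$, and is an equality when $r\ge1$.

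**Proof of Corollary 1.** Condition (A) is clear. Given $\theta,\theta'$, let $\alpha=\min\{\kappa^\star(\theta),\kappa^\star(\theta')\}$. Then $x\ge\alpha/\mu$, and (11) gives

$$\mu\tau(\theta)\frac{r'}{1+r'}\ge\frac{4\mu\alpha}{\mu+2\alpha}\cdot2\alpha\ge\phi(\alpha).$$

Since $\phi$ is increasing, this is (B).

For sharpness, take $a=\alpha/(\mu-2\alpha)$, $p\ge a$ and $r\ge1$ large. Then $\kappa^\star(\theta)=\alpha$ and $\mu\tau(\theta)=4\mu\alpha/(\mu+2\alpha)$.

Next take $a'=p'$ large, and let $r'$ solve $r'/(2r'+2+1/p')=\alpha$. Then $\kappa^\star(\theta')=\alpha$, and $r'/(1+r')\to2\alpha$ as $p'\to\infty$. Conditions (A) and (B) bound any common exponent by $\phi(\alpha)$. ∎

**Proof of Corollary 2.** i) If $r'\ge r$, then (B) follows from the second inequality of (11) at $\theta$. If $r'<r$ and $a'=a$, then $\tau(\theta)\ge\tau(\theta')$, and (B) follows from the same inequality at $\theta'$.

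ii) Apply the first inequality of (11) at $\theta'$.

For the converse, choose $a'=p'\ge1$ with $1/(2+1/p')>\mu\tau(\theta)$. Then choose $r'\le1$ so small that $\kappa^\star(\theta')<\kappa^\star(\theta)$. We obtain

$$\kappa^\star(\theta')=\frac{r'}{2r'+2+1/p'}>\mu\tau(\theta)\frac{r'}{1+r'},$$

which violates (B). ∎

### A.6 Proofs of Section 5

**Proof of Theorem 3.** i) Put $b=\mathcal T^*u-\sigma v$ and $S=\sum_kw^\theta_kb_k^2$. Estimate $S$ by

$$\hat S=\sum_kw^\theta_k\,\hat b_k\hat b'_k,\qquad\hat b_k=\hat{\mathbb E}[u(Z)e_k(X)]-\sigma\langle v,e_k\rangle,$$

where $\hat b'$ is computed on the other half of the unlabeled data. Since $\gamma<\gamma^\star$, inequality (3) and Proposition 1 give $|\hat S-S|\le S/2+\sigma^2/\log n$ w.h.p.

Let $K=\lceil\sqrt m\rceil$ and $\hat z=\sum_{k\le K}\hat{\mathbb E}[e_k(Z)v(X)]\,e_k$. By Markov's inequality, w.h.p.,

$$\|\hat z-\Pi_K\mathcal Tv\|\le m^{-1/8},\qquad\big|\hat{\mathbb E}_n[Yu(Z)]-\mathbb E[Yu(Z)]\big|\le\sigma/16 .$$

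These three bounds use only Assumption 1. Declare the law ugly when

$$\hat S\le\sigma^2/\log n,\qquad\|\hat z\|\le1/\log n,\qquad|\hat{\mathbb E}_n[Yu(Z)]|\ge\sigma/8 .$$

On $\mathcal U(\sigma)$ we have $S=0$, $\|\mathcal Tv\|=\sigma$ and $|\mathbb E[Yu(Z)]|\ge\sigma/4$. So all three conditions hold w.h.p.

On $\mathcal M(\theta)$, suppose the three bounds and the first two conditions hold. Then $S=o(\sigma^2)$ and $\|\mathcal Tv\|\le\|\Pi_K\mathcal Tv\|+LK^{-p}=o(1)$. By the Cauchy–Schwarz inequality and (2),

$$|\langle b,h_0\rangle|\le L^2\sqrt S+(LN_\theta^{-a}+\sigma)L^2N_\theta^{-s}=o(\sigma).$$

The source condition and Jensen's inequality give $|\langle v,h_0\rangle|\le L\|\mathcal Tv\|^{\bar r}=o(1)$. Hence $\mathbb E[Yu(Z)]=\langle b,h_0\rangle+\sigma\langle v,h_0\rangle=o(\sigma)$, and the third condition fails.

ii) Suppose $\gamma>\mu\tau(\theta)$. Apply Lemma 2 with $\eta=1/4$ and $N\asymp n^x$, where $x>2\mu/(4a+1)$ and $(a+s)x<\gamma$. Then $Q\in\mathcal U(\sigma)$, and part iii) of the lemma gives the claim.

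Suppose instead that $\gamma>1/2$. Set the second entry of $\mathcal T_{\rm bg}$ to $\sigma$, and compare $h_0=0$ with $h_0=e_2/4$. The first law lies in $\mathcal M(\theta)$ and the second in $\mathcal U(\sigma)$. The Kullback–Leibler divergence between the data laws is $n\sigma^2/32\to0$. ∎
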